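# Nested importance sampling with bounded observation functions in Gaussian noise: worst-case models and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the observation is generated by the model, nested importance sampling with $N$ draws from the prior has mean square error at most $4K_2/N$ for test functions bounded by one. Here $K_2$ is the squared Bochner norm of the normalised likelihood. González, Elvira and Míguez showed that $K_2$ is bounded uniformly in the dimension of the nuisance variables when the observation function is bounded and the noise is Gaussian. We determine how far their bound can be lowered.

For standard Gaussian noise and an observation function of norm at most $F$, we prove that $K_2\le e^{F^2}$ in all dimensions and that no smaller dimension-free constant exists. For any number of sensors, the $k$-th having a $d_k$-dimensional output of norm at most $F_k\le\sqrt{d_k/10}$, we find the exact maximum of $K_2$. It is attained only when the outputs are independent and uniform on spheres. No estimator that sees the prior only through samples can improve the resulting worst-case error constant by more than a factor $4e$. For a single sensor, we also determine the minimax mean square error of such estimators at every $N$, up to a factor $O((1+F)^2)$ that does not depend on any dimension.

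## 1. Introduction

An error bound for a Monte Carlo method is most useful when its hypotheses can be checked without knowing much about the model. The operating range of a sensor is a hypothesis of this kind, since it may be known even when the latent variables have a complicated law in a space of high dimension. This paper asks what the range alone can guarantee about importance sampling (IS), and which models are the hardest.

### 1.1. Motivation and background

González, Elvira and Míguez [8] study models with a state $X$, a nuisance variable $Z$ of dimension $d_z$, and an observation $Y$ of dimension $d_y$. They average the error of nested IS over $Y$ and control it by

$$K_2=\mathbb E\,\|\ell_Y\|_{L^2}^2,$$

where the *link function* $\ell_y$ is the density of the posterior of $(X,Z)$ with respect to its prior. Their later paper [9] proves that $K_2$ gives the best mean square error constant of standard IS, up to absolute factors, for non-atomic priors.

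A main application in both papers is the model $Y=h(X,Z)+G$ with $|h|\le F$. For standard Gaussian noise $G$, the bound on $K_2$ stated in [8, Section 5.2] is $\exp(11F^2/4)$ times a factor larger than $2^{d_y/2-1}$. It is uniform in $d_z$, but not in $d_y$.

### 1.2. Impact of dimension

For fixed $d_y$, the constant $K_2$ grows at most polynomially in $F$ [9], and in fact is $O(F^{d_y})$ [14]. Such estimates say little when $d_y$ is large, which is the setting in which weight collapse is usually studied [17].

The number $K_2-1$ is the $\chi^2$ mutual information between $h(X,Z)$ and $Y$. It also governs the convergence of smoothed empirical measures [7]. Its supremum over input laws is the $\chi^2$ capacity introduced by Han and Niles-Weed [11]. Convexity of the $\chi^2$ divergence gives the dimension-free estimate $K_2\le e^{4F^2}$ [7, 11]. We know of no earlier determination of the sharp constant, or of the maximising law on a ball of general dimension.

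### 1.3. Worst-case priors

For Shannon information, the uniform law on the boundary sphere is the best input on a ball up to a radius of order $\sqrt{d_y}$ [6]. Results of that kind start from concavity in the input law, which allows averaging over rotations.

This step is not available for $K_2$, because a symmetric channel need not have a symmetric maximiser. For example, take additive noise on $\mathbb Z_8$ with mass $1/4$ at $1$ and mass $3/16$ at each even residue. The uniform prior gives $K_2=13/8$, whereas the uniform prior on the even residues gives $14/8$.

Our argument uses a special property of Gaussian noise. On a sphere, the normalised likelihood is obtained from its normalised square by applying a reversible, positive semidefinite Markov kernel. This turns $K_2$ into an average of diversity indices of the kind studied by Leinster and Meckes [12], and these can be maximised exactly.

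### 1.4. Contributions

All results concern standard Gaussian noise and observations generated by the model.

- If the sensor outputs lie on spheres, independent uniform outputs maximise $K_2$, for all radii and dimensions (Theorem 3.1). The same law is the maximiser over a product of balls when $F_k^2\le d_k/10$ for every sensor. This condition is sharp up to a constant factor (Theorem 3.2).
- For a single ball of any radius, an explicit one-dimensional integral gives the maximum of $K_2$ within a factor $O(1+F/\sqrt{d_y})$. The supremum over all dimensions is exactly $e^{F^2}$ (Theorem 3.3).
- The maximum of $K_2$ limits every estimator that learns the prior by sampling. A similar bound holds for a known binary state when the law of the nuisance variable must be sampled (Theorem 4.1).
- For a single ball, we find the minimax error of estimators that sample the prior, at every sample size, within a factor $O((1+F)^2)$ (Theorem 4.2). If $d_y$ is unrestricted, a small fixed error takes $\exp(F^2/2+O(F))$ samples in the worst case (Corollary 5.2).

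### 1.5. Outline of the paper

Section 2 sets up the model and the sampler. Section 3 identifies the worst-case models, and Section 4 gives lower bounds for general estimators. Section 5 works out special cases and Section 6 concludes. The proofs are in the appendices.

### 1.6. Summary of notation

- $\mathcal P(\mathcal A)$ is the set of Borel probability measures on $\mathcal A$, and $\mu(f)=\int f\,d\mu$.
- $|\cdot|$ is the Euclidean norm. $\mathbb B_d(F)$ and $\mathbb S_d(F)$ are the closed ball and the sphere of radius $F>0$ centred at the origin of $\mathbb R^d$. In particular, $\mathbb S_1(F)=\{-F,F\}$.
- $G$ is a standard Gaussian vector and $\varphi$ is its density. $R_d$ has the law of $|G|$ in dimension $d$.
- For $\theta$ uniform on $\mathbb S_d(1)$, we write

$$\Phi_d(t):=\mathbb E\,e^{t\theta_1}=\sum_{j\ge0}\frac{(t^2/2)^j}{j!\,d(d+2)\cdots(d+2j-2)}.\tag{1}$$

## 2. Nested importance samplers

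### 2.1. Model

Let $X\sim\pi_0$, let $Z$ have law $\kappa(x,\cdot)$ given $X=x$, and let

$$Y=h(X,Z)+G,$$

with $G$ independent of $(X,Z)$. The function $h$ is measurable and takes values in a compact set $\mathcal A\subset\mathbb R^{d_y}$. A general positive definite noise covariance reduces to this case by whitening, so $\mathcal A$ is measured in units of the noise. We write $\pi_y$ for the law of $X$ given $Y=y$.

Let $\mu\in\mathcal P(\mathcal A)$ be the law of $h(X,Z)$. Put

$$g_y(a)=\varphi(y-a),\qquad \ell_y(a)=\frac{g_y(a)}{\mu(g_y)},\qquad L=\ell_Y(h(X,Z)).$$

The link function of [8] is $\ell_y\circ h$. The law of $L$ depends only on $\mu$. For $s\in[0,1]$ define

$$J_s(\mu):=\mathbb E\,L^s=\int\frac{\mu(g_y^{1+s})}{\mu(g_y)^s}\,dy,\qquad\text{so that}\qquad K_2=J_1(\mu).\tag{2}$$

The integrand is dominated by the integrable function $\sup_{a\in\mathcal A}g_y(a)$. Hence $J_s$ is weakly continuous and attains its maximum. We set

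$$K^*(\mathcal A):=\max_{\mu\in\mathcal P(\mathcal A)}J_1(\mu).$$

Every $\mu\in\mathcal P(\mathcal A)$ comes from a model: take $Z\sim\mu$ and $h(x,z)=z$. Thus $K^*(\mathcal A)$ is the best bound on $K_2$ that uses only the range of $h$.

### 2.2. Nested importance sampler

We use Algorithm 2 of [8]. All samples are drawn independently of $Y$.

1. Draw $x^1,\dots,x^N$ independently from $\pi_0$.
2. For each $i$, draw $z^{i1},\dots,z^{iM}$ independently from $\kappa(x^i,\cdot)$.
3. Return the probability measure $\pi_Y^{N,M}$ that gives $x^i$ a weight proportional to $\sum_j g_Y(h(x^i,z^{ij}))$.

### 2.3. Error bounds

**Proposition 2.1.** *For all $N,M\ge1$, $s\in[0,1]$ and $\|f\|_\infty\le1$,*

$$\mathbb E\,|\pi_Y^{N,M}(f)-\pi_Y(f)|^2\le2^{3-s}N^{-s}J_s(\mu).$$

*Proof.* See Appendix A. ∎

Bounds of this type are known: see [1, Theorem 2.1] for $s=1$ and [5, Proposition 2.1] for fractional moments. We include a proof to obtain a constant that is uniform in $s$ and $M$.

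## 3. Worst-case models

The extremal values are expressed through

$$\Lambda_d(F,s):=e^{-F^2/2}\,\mathbb E\left[\frac{\Phi_d((1+s)FR_d)}{\Phi_d(FR_d)^s}\right].\tag{3}$$

We allow $n\ge1$ sensors. Thus $h=(h_1,\dots,h_n)$, with $h_k\in\mathbb R^{d_k}$ and $d_y=d_1+\dots+d_n$. The outputs $h_k(X,Z)$ may be dependent in any way.

### 3.1. Outputs of constant norm

**Theorem 3.1.** *Let $\mathcal S=\prod_{k=1}^n\mathbb S_{d_k}(F_k)$ and $s\in(0,1]$. Every $\mu\in\mathcal P(\mathcal S)$ satisfies*

$$J_s(\mu)\le\prod_{k=1}^n\Lambda_{d_k}(F_k,s).$$

*Equality holds if and only if $\mu$ is the product of the uniform laws on the spheres.*

*Proof.* See Appendix B. ∎

### 3.2. Outputs of bounded norm

**Theorem 3.2.** *Let $\mathcal A=\prod_{k=1}^n\mathbb B_{d_k}(F_k)$.*

*(i) If $F_k^2\le d_k/10$ for every $k$, then*

$$K^*(\mathcal A)=\prod_{k=1}^n\Lambda_{d_k}(F_k,1).$$

*The only maximiser is the product of the uniform laws on the spheres $\mathbb S_{d_k}(F_k)$.*

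*(ii) If $n=1$ and $F_1^2\ge25d_1$, the uniform law on the sphere is not a maximiser.*

*Proof.* See Appendix C. ∎

**Remark 1.** Part (i) does not restrict the number of sensors or the total signal energy $\sum_kF_k^2$. It therefore covers arbitrarily large values of $K^*$.

For a single sensor, the sphere is close to extremal at every radius.

**Theorem 3.3.** *For all $d\ge1$, $F>0$ and $s\in[0,1]$,*

$$\Lambda_d(F,s)\le\max_{\mu\in\mathcal P(\mathbb B_d(F))}J_s(\mu)\le\Lambda_{d+1}(F,s)\le\sqrt{\frac\pi2}\left(1+\frac{2F}{\sqrt d}\right)\Lambda_d(F,s)\tag{4}$$

*and*

$$e^{s(1+s)F^2/2-2F^4/d}\le\Lambda_d(F,s)\le e^{s(1+s)F^2/2}.\tag{5}$$

*In particular, every model with $|h|\le F$ has $K_2\le e^{F^2}$, and $\sup_dK^*(\mathbb B_d(F))=e^{F^2}$.*

*Proof.* See Appendix D. ∎

## 4. Lower bounds for general estimators

Section 3 gives the best bounds on $K_2$. We now show that other ways of processing the samples cannot avoid them.

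### 4.1. Estimators based on sampling

Let $\mathcal E_{N,M}(\mathcal A)$ be the supremum of $\mathbb E|\pi_Y^{N,M}(f)-\pi_Y(f)|^2$ over all models with $h\in\mathcal A$ and all $\|f\|_\infty\le1$. We compare it with two minimax errors.

*Sampling the prior.* An estimator $\widehat\pi$ is any randomised function of $Y$ and of $N$ independent draws from $\pi_0$. It may depend on $\kappa$, $h$ and $f$ in any way, but has no other access to $\pi_0$. Put

$$\mathcal R_N(\mathcal A):=\sup_{\kappa,h,f}\ \inf_{\widehat\pi}\ \sup_{\pi_0}\ \mathbb E\,|\widehat\pi-\pi_Y(f)|^2,$$

where again $h\in\mathcal A$ and $\|f\|_\infty\le1$. This class contains nested IS, so $\mathcal R_N\le\mathcal E_{N,M}$ for every $M$. It also allows exact integration of $Z$, transformed weights, and regression on simulated data.

*Sampling the nuisance variable.* Now let $X$ be a fair sign, $f(x)=x$, $Z\in\mathcal A$ and $h(x,z)=z$. The estimator sees $Y$ and knows everything about the model except $\kappa$. It may draw $N$ times from $\kappa(x,\cdot)$, choosing each $x$ adaptively. Put

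$$\mathcal R_N'(\mathcal A):=\inf_{\widehat\pi}\ \sup_\kappa\ \mathbb E\,|\widehat\pi-\pi_Y(f)|^2.$$

The sampler of Section 2.2 uses $NM$ draws of this kind.

### 4.2. Approximation errors

**Theorem 4.1.** *Let $\mathcal A$ be compact, let $\mu\in\mathcal P(\mathcal A)$, and let $L$ be the associated variable of Section 2.1. For every $N\ge1$,*

$$\mathcal R_N(\mathcal A)\ge\frac1e\,\mathbb E\frac L{L+N},\qquad\mathcal R_N'(\mathcal A)\ge\frac1e\left(\mathbb E\frac L{L+2N+1}-\frac1{2N+2}\right).\tag{6}$$

*Consequently,*

$$\frac{K^*(\mathcal A)}e\le\liminf_{N\to\infty}N\mathcal R_N(\mathcal A)\le\sup_{N,M}N\mathcal E_{N,M}(\mathcal A)\le4K^*(\mathcal A),$$

*and $\liminf_{N\to\infty}N\mathcal R_N'(\mathcal A)\ge(K^*(\mathcal A)-1)/(2e)$.*

*Proof.* See Appendix E. ∎

The constant in front of $1/N$ need not describe the error at moderate sample sizes. For a ball, the error at all sample sizes is described by

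$$\Psi_d(F,N):=\min_{0\le s\le1}N^{-s}\Lambda_d(F,s).$$

**Theorem 4.2.** *For all $d,N,M\ge1$ and $F>0$,*

$$\frac{\Psi_d(F,N)}{20(1+8F)}\le\mathcal R_N(\mathbb B_d(F))\le\mathcal E_{N,M}(\mathbb B_d(F))\le11\left(1+\frac{2F}{\sqrt d}\right)\Psi_d(F,N).$$

*Proof.* See Appendix F. ∎

**Remark 2.** These are minimax statements, and the hard models depend on $N$. They do not cover methods that evaluate the prior density or use it to design a proposal.

## 5. Special cases

### 5.1. Scalar sensors with a limited range

Since $\Phi_1=\cosh$ and $\cosh2t=2\cosh^2t-1$, formula (3) gives

$$\lambda(F):=\Lambda_1(F,1)=2-e^{-F^2/2}\,\mathbb E\,[\operatorname{sech}(FG_1)]>1.$$

Theorems 3.1 and 3.2 then have the following consequence.

**Corollary 5.1.** *For every $n\ge1$ and $F>0$ we have $K^*(\{-F,F\}^n)=\lambda(F)^n$. If $F^2\le1/10$, then also $K^*([-F,F]^n)=\lambda(F)^n$.*

A worst-case model is $h_k=F\operatorname{sign}(Z_k)$, with $Z$ standard Gaussian. For fixed $F^2\le1/10$, the range of the sensors therefore guarantees an error constant polynomial in $d_z$ exactly when their number is $O(\log d_z)$.

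### 5.2. Unrestricted observation dimension

Let $\mathcal R_N^\infty(F)=\sup_d\mathcal R_N(\mathbb B_d(F))$, and define $\mathcal E^\infty_{N,M}(F)$ in the same way. Set

$$\Psi_\infty(F,N):=\min_{0\le s\le1}\frac{e^{s(1+s)F^2/2}}{N^s}=\begin{cases}1,&\log N\le F^2/2,\\[3pt]\exp\left\{-\dfrac{(\log N-F^2/2)^2}{2F^2}\right\},&F^2/2\le\log N\le3F^2/2,\\[9pt]e^{F^2}/N,&\log N\ge3F^2/2.\end{cases}$$

**Corollary 5.2.** *For all $N,M\ge1$ and $F>0$,*

$$\frac{\Psi_\infty(F,N)}{20(1+8F)}\le\mathcal R_N^\infty(F)\le\mathcal E_{N,M}^\infty(F)\le8\Psi_\infty(F,N).$$

*Moreover, $\mathcal R_N^\infty(F)\ge1/(2e)$ whenever $N\le e^{F^2/2}$.*

*Proof.* See Appendix F. ∎

There are thus two thresholds. As $F\to\infty$, any fixed mean square error below $1/(2e)$ is first guaranteed at $N=\exp(F^2/2+O(F))$. The Monte Carlo rate $e^{F^2}/N$ describes the error curve from $N=e^{3F^2/2}$ onwards.

The first threshold agrees with the Kullback–Leibler rule of Chatterjee and Diaconis [4] and with the collapse threshold for log-normal weights [17]. Those results concern IS on a given model. Here the threshold is the worst case over all models with $|h|\le F$, and the lower bound holds for every estimator that only samples the prior.

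### 5.3. A range that grows with the nuisance dimension

Fix $c>0$ and let $F^2=c\log d_z$. Theorem 3.3 gives $K_2\le d_z^{\,c}$, whatever the value of $d_y$. For the model

$$Z\sim\mathcal N(0,I_{d_z}),\qquad Y=F\,\frac Z{|Z|}+G,$$

Theorem 3.1 and (5) give $K_2=(1+o(1))\,d_z^{\,c}$. Both the degree and the leading coefficient of the polynomial bound are therefore exact.

## 6. Conclusions

With standard Gaussian noise, the bound of [8] for bounded observation functions can be lowered to $e^{F^2}$, uniformly in all dimensions, and no further. Under the condition $F_k^2\le d_k/10$, the hardest law of the sensor outputs is known exactly. For any compact range, nested IS attains the best worst-case error constant, up to a factor $4e$, among estimators that only sample the prior.

We have not identified the exact maximiser on a ball when $F^2>d/10$. We also do not know whether the factor $1+8F$ in the lower bounds can be removed by a finer description of the error curve.

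## Appendix A. Proof of Proposition 2.1

Throughout the appendices, $\alpha=1+s$.

Consider the linear map that sends a function $\xi$ to $N^{-1}\sum_i(\xi(\omega_i)-\mathbb E\xi)$, where the $\omega_i$ are i.i.d. Its norm is at most $2$ between the $L^1$ spaces and at most $N^{-1/2}$ between the $L^2$ spaces. The Riesz–Thorin theorem gives

$$\mathbb E\Big|\frac1N\sum_i(\xi(\omega_i)-\mathbb E\xi)\Big|^\alpha\le2^{1-s}N^{-s}\,\mathbb E|\xi|^\alpha.\tag{7}$$

Condition on $Y=y$ and put $W_i=M^{-1}\sum_j\ell_y(h(x^i,z^{ij}))$. Then $\mathbb EW_i=1$ and $\mathbb E[W_if(x^i)]=\pi_y(f)$. Jensen's inequality gives $\mathbb EW_i^\alpha\le\mu(\ell_y^\alpha)$. The error is

$$\delta:=\pi_y^{N,M}(f)-\pi_y(f)=\Big(\frac1N\sum_iW_if(x^i)-\pi_y(f)\Big)+\pi_y^{N,M}(f)\Big(1-\frac1N\sum_iW_i\Big).$$

By (7) and Minkowski's inequality, $\mathbb E|\delta|^\alpha\le4N^{-s}\mu(\ell_y^\alpha)$. Since $|\delta|\le2$, we have $\delta^2\le2^{1-s}|\delta|^\alpha$. Integrating against $\mu(g_y)\,dy$ completes the proof. ∎

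## Appendix B. Proof of Theorem 3.1

### B.1. Preliminaries

The first lemma is a version, for Markov kernels, of the principle that one distribution maximises diversity of every order [12, 13]. The quantity $\sigma(w/Tw)$ is the diversity of order zero. We give a direct proof.

**Lemma B.1.** *Let $T$ be a Markov kernel that is reversible for a probability measure $\sigma$, and positive semidefinite and injective on $L^2(\sigma)$. Let $w$ be positive, bounded and bounded away from zero, with $\sigma(w)=1$. Then, for $s\in(0,1]$,*

$$\sigma\big(w/(Tw)^s\big)\le1.$$

*Equality implies that $Tw=w$ almost everywhere.*

*Proof.* Put $\xi=w/Tw$. The inequality $2bc\le b^2+c^2$ and reversibility give

$$\langle\xi,T\xi\rangle=\iint\frac{w(u)w(v)}{Tw(u)\,Tw(v)}\,\sigma(du)T(u,dv)\le\iint\frac{w(u)w(v)}{(Tw(u))^2}\,\sigma(du)T(u,dv)=\sigma(\xi).$$

With $\xi_0=\xi-\sigma(\xi)$, we also have

$$\langle\xi,T\xi\rangle=\sigma(\xi)^2+\langle\xi_0,T\xi_0\rangle\ge\sigma(\xi)^2.$$

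Hence $\sigma(\xi)\le1$. Jensen's inequality for the probability measure $w\sigma$ gives $\sigma(w/(Tw)^s)\le\sigma(\xi)^s\le1$.

In the case of equality, $\sigma(\xi)=1$ and $\langle\xi_0,T\xi_0\rangle=0$. Positivity gives $T\xi_0=0$, and injectivity gives $\xi=1$ almost everywhere. ∎

From now on, let $\sigma$ be the product of the uniform laws on $\mathcal U=\prod_k\mathbb S_{d_k}(1)$. For $t\in(0,\infty)^n$ define

$$q_t(u,v)=\prod_{k=1}^n\frac{e^{t_k\langle u_k,v_k\rangle}}{\Phi_{d_k}(t_k)},\qquad u,v\in\mathcal U.$$

In each argument this is a probability density with respect to $\sigma$. Its factors are von Mises–Fisher densities. The next construction uses their classical connection with the exit position of Brownian motion [10, 15].

**Lemma B.2.** *For every $t\in(0,\infty)^n$ and $\alpha>1$, there is a Markov kernel $T$ on $\mathcal U$ that satisfies the hypotheses of Lemma B.1 and*

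$$\int T(v,dv')\,q_{\alpha t}(u,v')=q_t(u,v)\qquad\text{for all }u,v\in\mathcal U.\tag{8}$$

*Proof.* First let $n=1$ and $d=d_1$. Start a Brownian motion $B$ at $tv$, and let $\tau$ be its exit time from the ball of radius $\alpha t$. For a unit vector $u$, the martingale $\exp(\langle u,B_r\rangle-r/2)$ is bounded up to time $\tau$. Optional stopping gives

$$e^{t\langle u,v\rangle}=\mathbb E_{tv}\big[e^{-\tau/2}e^{\langle u,B_\tau\rangle}\big].$$

Therefore (8) holds for

$$T(v,D):=\frac{\Phi_d(\alpha t)}{\Phi_d(t)}\,\mathbb E_{tv}\Big[e^{-\tau/2}\,\mathbf 1\{B_\tau/(\alpha t)\in D\}\Big].$$

Integrating (8) over $u$ shows that $T(v,\cdot)$ has mass one.

The measure $\sigma(dv)T(v,dv')$ is unchanged when the same orthogonal map is applied to $v$ and $v'$. A test function of $(v,v')$ may therefore be replaced by its average over the orthogonal group. This average is symmetric, since any two distinct unit vectors are exchanged by a reflection. Thus $T$ is reversible.

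For general $n$, take the product of these kernels. It is reversible and satisfies (8).

It remains to prove positivity and injectivity. Let $Q_t$ be the integral operator on $L^2(\sigma)$ with kernel $q_t$, and write $\tilde u=(\sqrt{t_k}\,u_k)_{k\le n}$. Up to a positive factor,

$$\langle\xi,Q_t\xi\rangle=\sum_{j\ge0}\frac1{j!}\Big|\int\tilde u^{\otimes j}\,\xi(u)\,\sigma(du)\Big|^2.$$

Polynomials are dense in $L^2(\sigma)$, so $Q_t$ is positive semidefinite and injective.

Equation (8) says that $TQ_{\alpha t}=Q_t$. Taking adjoints gives $Q_{\alpha t}T=Q_t$. Hence $T$ is injective and commutes with $Q_{\alpha t}$, and so also with $Q_{\alpha t}^{1/2}$. It follows that

$$\langle Q_{\alpha t}^{1/2}\xi,\,TQ_{\alpha t}^{1/2}\xi\rangle=\langle\xi,Q_t\xi\rangle\ge0.$$

The operator $Q_{\alpha t}^{1/2}$ is self-adjoint and injective, so its range is dense. Therefore $T$ is positive semidefinite. ∎

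### B.2. Proof of the theorem

Write $a_k=F_ku_k$ and $y_k=r_kv_k$ with $u,v\in\mathcal U$, and put $t_k=F_kr_k$. Let $\bar\mu$ be the law of $u$ under $\mu$, and define

$$w_t(v)=\int q_t(u,v)\,\bar\mu(du).$$

This function is positive and continuous, and $\sigma(w_t)=1$. We have

$$g_y(a)=\varphi(y)\prod_ke^{-F_k^2/2}e^{t_k\langle u_k,v_k\rangle}.$$

Under $\varphi(y)\,dy$, the radii $r_k$ are independent with the laws of $R_{d_k}$, and $v\sim\sigma$ is independent of them. Thus (2) becomes

$$J_s(\mu)=\mathbb E\left[\sigma\!\left(\frac{w_{\alpha t}}{w_t^s}\right)\prod_ke^{-F_k^2/2}\frac{\Phi_{d_k}(\alpha t_k)}{\Phi_{d_k}(t_k)^s}\right],\tag{9}$$

where the expectation is over the radii.

For each $t$, Lemma B.2 gives $w_t=Tw_{\alpha t}$. By Lemma B.1, $\sigma(w_{\alpha t}/w_t^s)\le1$. Together with (9), this proves the inequality. If $\bar\mu=\sigma$, then $w_t\equiv1$ and equality holds.

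Conversely, equality forces $w_{\alpha t}(v)=w_t(v)$ for almost every $(t,v)$, and hence everywhere by continuity. Then

$$w_t=\lim_{j\to\infty}w_{\alpha^{-j}t}=1\qquad\text{for all }t.$$

So $\bar\mu$ and $\sigma$ have the same Laplace transform and are equal. ∎

## Appendix C. Proof of Theorem 3.2

We combine a first-order condition with a maximum principle, a scheme familiar from least favourable priors and channel capacity on a ball [2, 6].

### C.1. The first-order condition

Let $\mu$ maximise $J_1$ over $\mathcal P(\mathcal A)$. Put $p_j(y)=\mu(g_y^j)$ for $j=1,2$, and $\rho=p_2/p_1^2$. Define

$$D_1(a)=\int\frac{g_y(a)^2}{p_1(y)}\,dy,\qquad D_2(a)=\int g_y(a)\rho(y)\,dy.$$

For $a$ in a bounded set, both $g_y(a)/\varphi(y)$ and $p_1(y)/\varphi(y)$ lie between $e^{-C(1+|y|)}$ and $e^{C(1+|y|)}$ for some $C$. The integrands and their derivatives therefore have Gaussian decay. This justifies the differentiations and integrations by parts below.

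Formula (2) with $s=1$ is unchanged when $\mu$ is multiplied by a positive constant. Hence, for every $a\in\mathcal A$,

$$0\ge\frac d{d\varepsilon}J_1(\mu+\varepsilon\delta_a)\Big|_{\varepsilon=0+}=D_1(a)-D_2(a).$$

Also $\mu(D_1)=\mu(D_2)=J_1(\mu)$. By continuity,

$$D_1\le D_2\ \text{ on }\mathcal A,\qquad D_1=D_2\ \text{ on }\operatorname{supp}\mu.\tag{10}$$

### C.2. Proof of part (i)

Fix a sensor $k$ and write $d=d_k$ and $F=F_k$. In this subsection, $\nabla$ and $\Delta$ act only on the $k$-th block of coordinates.

For $j=1,2$, consider the probability measure proportional to $g_y(b)^j\mu(db)$. Let $m_j(y)$ be the mean of $b_k$ under this measure, and let $V_j(y)\in[0,F^2]$ be the trace of its covariance. Differentiation gives

$$\nabla\log p_j=j(m_j-y_k),\qquad\Delta\log p_j=j^2V_j-jd.\tag{11}$$

*Lower bound on $\Delta D_1$.* Fix $a$ and consider the probability density

$$\nu(y)=\frac{g_y(a)^2}{p_1(y)D_1(a)}.$$

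By (11), $-\Delta\log\nu=d+V_1\le d+F^2$. Integration by parts gives

$$\int|\nabla\log\nu|^2\,\nu\,dy\le d+F^2,\qquad\int\langle y_k-a_k,\nabla\log\nu\rangle\,\nu\,dy=-d.$$

By the Cauchy–Schwarz inequality, $\int|y_k-a_k|^2\nu\,dy\ge d^2/(d+F^2)$. Since $g_y(a)^2$ is proportional to $e^{-|y-a|^2}$ and $F^2\le d/10$,

$$\frac{\Delta D_1(a)}{D_1(a)}=\int\big(4|y_k-a_k|^2-2d\big)\,\nu\,dy\ge2d\,\frac{d-F^2}{d+F^2}\ge\frac{18}{11}\,d.\tag{12}$$

*Upper bound on $\Delta D_2$.* By (11),

$$\frac{\Delta\rho}\rho=4|m_2-m_1|^2+4V_2-2V_1\le16F^2.$$

Here we used that $|m_2-m_1|^2+V_2$ is an average of $|b_k-m_1|^2\le4F^2$. Since $D_2=\varphi*\rho$, we obtain

$$\Delta D_2\le16F^2D_2\le\frac85\,d\,D_2.\tag{13}$$

Suppose that some $a\in\operatorname{supp}\mu$ has $|a_k|<F$. By (10), the function $D_1-D_2$ has a local maximum in the $k$-th block at $a$, so $\Delta(D_1-D_2)(a)\le0$. But $D_1(a)=D_2(a)>0$ and $18/11>8/5$, so (12) and (13) give $\Delta(D_1-D_2)(a)>0$. This is a contradiction.

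The argument applies to every $k$. Hence $\mu$ is supported on $\prod_k\mathbb S_{d_k}(F_k)$, and Theorem 3.1 completes the proof. ∎

### C.3. Proof of part (ii)

Write $d=d_1$ and $F=F_1$. Define $D_1$ and $D_2$ as above, with $\mu$ uniform on $\mathbb S_d(F)$. We show that (10) fails at the origin, where

$$D_1(0)=e^{F^2/2}\,\mathbb E\frac1{\Phi_d(FR_d)},\qquad D_2(0)=\mathbb E\frac{\Phi_d(2FR_d)}{\Phi_d(FR_d)^2}.$$

Since $\Phi_d(t)\le e^t$ and $\mathbb ER_d\le\sqrt d$, Jensen's inequality gives $D_1(0)\ge e^{F^2/2-F\sqrt d}$.

The usual volume argument covers the unit sphere with at most $3^d$ caps $\{u:\langle u,v\rangle\ge1/2\}$. Hence $\Phi_d(t)\ge3^{-d}e^{t/2}$. Also $\Phi_d(2t)\le e^t\Phi_d(t)$. Gaussian concentration states that $\mathbb Ee^{cR_d}\le e^{c\,\mathbb ER_d+c^2/2}$ for $c\ge0$. Therefore

$$D_2(0)\le3^d\,\mathbb Ee^{FR_d/2}\le3^de^{F\sqrt d/2+F^2/8}.$$

For $F\ge5\sqrt d$, it follows that

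$$\log\frac{D_1(0)}{D_2(0)}\ge\frac38F^2-\frac32F\sqrt d-d\log3\ge\Big(\frac{15}8-\log3\Big)d>0.\qquad∎$$

## Appendix D. Proof of Theorem 3.3

The case $s=0$ is trivial, so let $s\in(0,1]$. We write $\Lambda_d$ for $\Lambda_d(F,s)$.

### D.1. Lifting the ball to a sphere

The first inequality in (4) is the equality case of Theorem 3.1.

For the second, let $\mu\in\mathcal P(\mathbb B_d(F))$, and let $\hat\mu$ be its image under

$$a\mapsto\hat a=\big(a,\sqrt{F^2-|a|^2}\big)\in\mathbb S_{d+1}(F).$$

Let $\hat g(y,y')$ be the likelihood of $\hat a$ and let $\hat p(y,y')$ be the marginal density under $\hat\mu$, where $y'\in\mathbb R$. Their integrals over $y'$ are $g_y(a)$ and $\mu(g_y)$. Hölder's inequality gives

$$g_y(a)^\alpha\le\mu(g_y)^s\int\frac{\hat g(y,y')^\alpha}{\hat p(y,y')^s}\,dy'.$$

Dividing by $\mu(g_y)^s$ and integrating over $a$ and $y$ gives $J_s(\mu)\le J_s(\hat\mu)$. By Theorem 3.1, $J_s(\hat\mu)\le\Lambda_{d+1}$.

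### D.2. Comparison of consecutive dimensions

Put $H_d(t)=\Phi_d(\alpha t)/\Phi_d(t)^s$ and $\chi=\Phi_{d+1}/\Phi_d$.

The value $\chi(t)$ is the mean of the decreasing sequence

$$j\mapsto\prod_{i=0}^{j-1}\frac{d+2i}{d+1+2i}$$

under the law on $j$ that is proportional to the terms of (1). This law increases stochastically with $t\ge0$. Hence $\chi$ is nonincreasing and at most one, and

$$\frac{H_{d+1}(t)}{H_d(t)}=\frac{\chi(\alpha t)}{\chi(t)^s}\le\chi(t)^{1-s}\le1.$$

The density of $R_{d+1}$ is $r/\mathbb ER_d$ times that of $R_d$. Consequently

$$\Lambda_{d+1}\le\Lambda_d\,\frac{\widetilde{\mathbb E}\,r}{\mathbb ER_d},$$

where $\widetilde{\mathbb E}$ refers to the density on $(0,\infty)$ proportional to $r^{d-1}e^{-r^2/2}H_d(Fr)$.

Since $0\le(\log\Phi_d)'\le1$ on $[0,\infty)$, we have $(\log H_d)'\le2$. Integrating the derivative of $r^de^{-r^2/2}H_d(Fr)$ gives

$$(\widetilde{\mathbb E}\,r)^2\le\widetilde{\mathbb E}\,r^2\le d+2F\,\widetilde{\mathbb E}\,r.$$

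Thus $\widetilde{\mathbb E}\,r\le\sqrt d+2F$. Finally, $\mathbb ER_d\ge d^{-1/2}\sum_i\mathbb E|G_i|=\sqrt{2d/\pi}$. This proves the last inequality in (4).

### D.3. The limit of large dimension

Let $\mu$ be uniform on $\mathbb S_d(F)$, and put $a=(F,0,\dots,0)$. By rotation invariance, $\log L$ has the law of $\psi(a+G)$, where

$$\psi(y)=\langle a,y\rangle-\log\Phi_d(F|y|).\tag{14}$$

A Gaussian change of mean gives

$$\Lambda_d=\mathbb E\,e^{s\psi(a+G)}=e^{sF^2+s^2F^2/2}\,\mathbb E\big[\Phi_d(F|G+\alpha a|)^{-s}\big].\tag{15}$$

By (1), $1\le\Phi_d(t)\le e^{t^2/(2d)}$. Also $\mathbb E|G+\alpha a|^2\le d+4F^2$. Jensen's inequality in (15) now gives the lower bound in (5).

If $t_d^2/d\to F^2$, dominated convergence in (1) gives $\Phi_d(t_d)\to e^{F^2/2}$. The law of large numbers and bounded convergence in (15) then give $\Lambda_d\to e^{s(1+s)F^2/2}$. By (4), $\Lambda_d$ is nondecreasing in $d$. This proves the upper bound in (5). The last sentence of the theorem is the case $s=1$ of (4) and (5). ∎

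## Appendix E. Proof of Theorem 4.1

### E.1. Preliminaries

Draw $a_1,\dots,a_r$ independently from $\mu$. Let $I$ be an independent uniform index and put $Y=a_I+G$. Given $Y$ and the points, the index $I$ has probabilities

$$w_j=\frac{\ell_Y(a_j)}{\sum_{i=1}^r\ell_Y(a_i)},$$

where $\ell$ is still defined using $\mu$. Put $\beta_r=\mathbb E\sum_jw_j^2=\mathbb E\,w_I$.

The variable $\ell_Y(a_I)$ has the law of $L$. Given $(I,a_I,Y)$, each of the other terms $\ell_Y(a_i)$ has mean one. Jensen's inequality gives

$$\beta_r\ge\mathbb E\frac L{L+r-1}.\tag{16}$$

This is the random coding estimate of Yassaee, Aref and Gohari [18].

In both constructions below, $m=N+1$ and $\varepsilon_1,\dots,\varepsilon_m$ are independent fair signs, independent of the points. A given index is missed by $N$ independent uniform draws from $\{1,\dots,m\}$ with probability $(1-1/m)^N\ge1/e$.

### E.2. Sampling the prior

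Take the state space $\{-1,1\}\times\mathcal A$, with

$$\kappa((\varepsilon,a),\cdot)=\delta_a,\qquad h(x,z)=z,\qquad f(\varepsilon,a)=\varepsilon.$$

Draw $a_1,\dots,a_m$ independently from $\mu$, and use the random prior $\pi_0=m^{-1}\sum_j\delta_{(\varepsilon_j,a_j)}$. Then $\pi_Y(f)=\sum_j\varepsilon_jw_j$, and the signs are independent of $(Y,a_1,\dots,a_m)$.

Generate the $N$ samples from independent uniform indices. Reveal to the estimator the observation, all the points $a_j$, the sampled indices, and the signs at those indices. Given this information, the other signs are still independent and fair. The conditional variance of $\pi_Y(f)$ is therefore the sum of $w_j^2$ over the missed indices.

The sampled indices are independent of the weights. So every estimator has mean square error at least $\beta_m/e$ on average over the random prior. The supremum over priors is at least this average, and (16) gives the first bound in (6).

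### E.3. Sampling the nuisance variable

Draw $2m$ points $a_j^+,a_j^-$, $1\le j\le m$, independently from $\mu$. Use the random kernel

$$\kappa(x,\cdot)=\frac1m\sum_{j=1}^m\delta_{a_j^{x\varepsilon_j}},\qquad x\in\{-1,1\}.$$

Since $X$ is a fair sign, $Z$ is a uniform choice among the $2m$ points for any values of the $\varepsilon_j$. Let $w_j^\pm$ be the weights of Section E.1 with $r=2m$. Then

$$\pi_Y(f)=\sum_j\varepsilon_j(w_j^+-w_j^-).$$

Each call to the kernel uses a fresh uniform index $j$. Its answer, at either value of $x$, is determined by the points, $j$ and $\varepsilon_j$. The argument of Section E.2 thus applies to adaptive calls as well, and gives

$$\mathcal R_N'(\mathcal A)\ge\frac1e\,\mathbb E\sum_j(w_j^+-w_j^-)^2.$$

The $2m$ weights are exchangeable and sum to one. Hence $\mathbb E[w_j^+w_j^-]=(1-\beta_{2m})/(2m(2m-1))$ and $\beta_{2m}\ge1/(2m)$. It follows that

$$\mathbb E\sum_j(w_j^+-w_j^-)^2=\frac{2m\beta_{2m}-1}{2m-1}\ge\beta_{2m}-\frac1{2m}.$$

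Together with (16), this gives the second bound in (6).

Finally, choose $\mu$ with $\mathbb EL=K^*(\mathcal A)$. Multiplying (6) by $N$ and applying dominated convergence gives the two lower limits. The upper bound is Proposition 2.1 with $s=1$. ∎

## Appendix F. Proofs of Theorem 4.2 and Corollary 5.2

### F.1. Preliminaries

We use two classical facts.

- Prékopa's theorem [16]: integrating a log-concave function over some of its variables gives a log-concave function of the others.
- The Brascamp–Lieb inequality [3]: under a probability density $e^{-V}$ with $V$ smooth and $\nabla^2V\succeq I$, every smooth Lipschitz function $\psi$ satisfies $\operatorname{Var}\psi\le\mathbb E|\nabla\psi|^2$.

**Lemma F.1.** *If $\mu$ is uniform on $\mathbb S_d(F)$, then for every $N\ge1$,*

$$\mathbb E\frac L{L+N}\ge\frac{3\,\Psi_d(F,N)}{8e(1+8F)}.$$

*Proof.* Write $U=\psi(a+G)$, with $\psi$ as in (14). The function $y\mapsto\log\Phi_d(F|y|)$ is the log-Laplace transform of $\mu$. Hence $\psi$ is smooth and concave, with $|\nabla\psi|\le2F$. Define

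$$\gamma(t)=\mathbb E\frac1{1+e^{t-U}}=\int\frac{\varphi(y-a)}{1+e^{t-\psi(y)}}\,dy,\qquad t_0=\log N.$$

We must bound $\gamma(t_0)$ from below.

The integrand is log-concave in $(y,t)$, so $\gamma$ is log-concave. Also, $\gamma$ is smooth and decreasing, and $e^t\gamma(t)$ is increasing. Thus $s:=-(\log\gamma)'(t_0)$ lies in $[0,1]$. The tangent line of $\log\gamma$ at $t_0$ gives

$$e^{st}\gamma(t)\le N^s\gamma(t_0)\qquad\text{for all }t\in\mathbb R.$$

Since $\mathbb P(U\ge t)\le2\gamma(t)$, we obtain

$$\mathbb E\big[e^{sU}\,\mathbf 1\{t\le U\le t+1\}\big]\le2e\,N^s\gamma(t_0)\qquad\text{for all }t\in\mathbb R.\tag{17}$$

Now consider the probability density $e^{s\psi(y)}\varphi(y-a)/\Lambda_d(F,s)$. By the Brascamp–Lieb inequality, $\psi$ has variance at most $4F^2$ under this density. By Chebyshev's inequality, it lies in some interval of length $8F$ with probability at least $3/4$. Cover this interval by at most $1+8F$ unit intervals and sum (17) over them:

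$$\tfrac34\,\Lambda_d(F,s)\le2e(1+8F)\,N^s\gamma(t_0).$$

Since $N^{-s}\Lambda_d(F,s)\ge\Psi_d(F,N)$, the lemma follows. ∎

### F.2. Proof of Theorem 4.2

The lower bound follows from (6) and Lemma F.1, because $8e^2/3<20$. The middle inequality was noted in Section 4.1. The upper bound follows from Proposition 2.1 and (4), after minimising over $s$, because $8\sqrt{\pi/2}<11$. ∎

### F.3. Proof of Corollary 5.2

By (5), $\Psi_d\ge e^{-2F^4/d}\Psi_\infty$. Letting $d\to\infty$ in Theorem 4.2 gives the lower bound. Proposition 2.1, together with (4) and (5), gives the upper bound.

For the last assertion, let $\mu$ be uniform on $\mathbb S_d(F)$. By (14) and the convergence of $\Phi_d$ in Section D.3, $\log L$ converges in law to $F^2/2+FG_1$ as $d\to\infty$. If $N\le e^{F^2/2}$, then (6) and the symmetry of $G_1$ give

$$\mathcal R_N^\infty(F)\ge\frac1e\,\mathbb E\frac1{1+e^{-FG_1}}=\frac1{2e}.\qquad∎$$
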